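\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption A}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Bulk universality for circulant plus diagonal matrices]{Bulk universality for Hermitian circulant matrices with Brownian entries and a pseudo-random diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

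\begin{document}

\begin{abstract}
The eigenvalues of a Hermitian circulant matrix with Brownian entries are independent Brownian motions. We add a deterministic diagonal matrix whose entries have square-root cancellation in their Fourier and correlation sums, for example a typical i.i.d.\ sample or an explicit sequence of Legendre symbols. For every fixed positive time and in the bulk of the spectrum, we prove a local law down to the scale $n^{-1+\varepsilon}$, complete delocalization of the eigenvectors, and convergence of the local eigenvalue statistics to the sine process of the GUE. The matrix is dense and contains only $n$ random variables. The proof reveals these variables one at a time and follows the resolvent, and quartic forms in its columns, by martingale estimates.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $H_n$ be an $n\times n$ Hermitian matrix with eigenvalues $\lambda_1,\ldots,\lambda_n$. Its \emph{linear eigenvalue statistic} with test function $f$ is
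\begin{equation}\label{eq:les}
\Tr f(H_n)=\sum_{i=1}^n f(\lambda_i).
\end{equation}
A fixed $f$ sees the spectrum as a whole. If $f$ varies on the scale $1/n$ around a point $E$, then \eqref{eq:les} sees individual eigenvalues, and its moments determine the \emph{local statistics} at $E$.

For patterned matrices with Brownian entries, polynomial test functions are well understood. Li and Sun \cite{LS} treated band Toeplitz matrices, and Maurya and Saha \cite{MS} proved process convergence for circulant matrices. For other patterns see \cite{BMS} and \cite{KMS}.

Local statistics in the bulk are known to agree with those of the Gaussian ensembles for Wigner matrices \cite{EY,TV} and their diagonal deformations \cite{LSSY}. For $A+UBU^*$ with Haar distributed $U$, the local law on the optimal scale is due to Bao, Erd\H{o}s and Schnelli \cite{BES}, and universality to Che and Landon \cite{CL}. These models have about $n^2$ random parameters. For sparser models see \cite{YY} on band matrices and the recent preprint \cite{OA} on random regular graphs of fixed degree. A patterned matrix has about $n$ parameters in fixed positions, and universality can fail. Gaussian circulant matrices have Poisson statistics, and numerical work suggests intermediate statistics for Toeplitz and Hankel matrices \cite{BG}.

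The question of this article comes from the matrix process of \cite{MS}. Started from zero, it moves the eigenvalues independently. What does it do when it is started from a diagonal matrix? The global spectrum is then a free convolution, by the asymptotic freeness of diagonal and circulant matrices \cite{TCSV,AF}. We are not aware of earlier results on its local statistics. We show that they are those of the GUE.

Let $b_0(t),b_1(t),\ldots$ be independent standard Brownian motions. The circulant matrix of \cite{MS} and its Hermitian version are
\[
C_n(t)=\frac1{\sqrt n}\begin{pmatrix}
b_0(t)&b_1(t)&\cdots&b_{n-1}(t)\\
b_{n-1}(t)&b_0(t)&\cdots&b_{n-2}(t)\\
\vdots&\vdots&\ddots&\vdots\\
b_1(t)&b_2(t)&\cdots&b_0(t)
\end{pmatrix},\quad
\mathsf C_n(t)=\frac{1+\ii}2C_n(t)+\frac{1-\ii}2C_n(t)^T .
\]
The eigenvectors of $\mathsf C_n(t)$ are $e_k=n^{-1/2}(e^{2\pi\ii jk/n})_{j\in\mathbb Z_n}$, and the eigenvalues are
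\[
g_k=n^{-1/2}\sum_j b_j(t)\big(\cos(2\pi jk/n)-\sin(2\pi jk/n)\big),\qquad k\in\mathbb Z_n.
\]
This transformation is orthogonal, so the $g_k$ are independent with law $\mu=N(0,t)$. We fix $t>0$ and study
\[
H_n(t)=V+\mathsf C_n(t)=V+\sum_k g_ke_ke_k^*,\qquad V=\diag(v_0,\ldots,v_{n-1}).
\]
The $v_j$ are real and deterministic, and may depend on $n$. We write $S_\nu(z)=\int(x-z)^{-1}\nu(dx)$, and $\psi(k)=\langle e_k,\psi\rangle$ for the Fourier coordinates of a vector.

\begin{assumption}
There is a probability measure $\nu$, not a point mass, with the following property. Put $f_\zeta(j)=(v_j-\zeta)^{-1}-S_\nu(\zeta)$. For every $\varepsilon>0$, every compact $\mathcal K\subset\C\setminus\R$ and all large $n$, we have $\max_j|v_j|\le n$, and the sums
\[
\sum_{j\in\mathbb Z_n} f_\zeta(j)e^{2\pi\ii jk/n},\qquad \sum_{j\in\mathbb Z_n} f_\zeta(j)f_{\zeta'}(k-j),\qquad \sum_{j\in\mathbb Z_n} f_\zeta(j)f_{\zeta'}(j+l)
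\]
have modulus at most $n^{1/2+\varepsilon}$ for all $\zeta,\zeta'\in\mathcal K$ and $k,l\in\mathbb Z_n$ with $l\ne0$.
\end{assumption}

The dimension may tend to infinity along any sequence on which this holds. The \emph{bulk} $\mathcal B$ is the open set of points near which the free convolution $\mu\boxplus\nu$ has a positive real analytic density $\rho$. It carries all the mass of $\mu\boxplus\nu$, by Result \ref{res:free} below. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

Our first theorem is the local law together with delocalization.

\begin{theorem}\label{thm:local}
Suppose Assumption A holds. Fix $t>0$, $\varepsilon>0$ and a compact interval $I\subset\mathcal B$. Then the following hold w.o.p.
\begin{enumerate}
\item[(i)] Uniformly over intervals $I'\subset I$ of length at least $n^{-1+\varepsilon}$, the number of eigenvalues of $H_n(t)$ in $I'$ is $(1+o(1))\,n\int_{I'}\rho$.
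\item[(ii)] If $\psi$ is a unit eigenvector with eigenvalue in $I$, then all its coordinates, in the standard basis and in the Fourier basis, have modulus at most $n^{-1/2+\varepsilon}$.
\end{enumerate}
\end{theorem}

For $E\in\mathcal B$, let $\omega\in\C_+$ be the subordination parameter with $S_\mu(\omega)=S_{\mu\boxplus\nu}(E+\ii0)$ given by Lemma \ref{lem:sub}. Define
\[
p(x)=\frac1{\pi\rho(E)}\im\frac1{x-\omega},\qquad \kappa=\int p^2\,d\mu .
\]
Then $\int p\,d\mu=1$ and $\kappa\ge1$. For orthonormal eigenvectors $\psi_i$, put
\[
q_{ij}=\sum_k|\psi_i(k)|^2|\psi_j(k)|^2 .
\]
The second theorem says that these overlaps are those of independent complex Gaussian vectors with variance profile $p(g_k)/n$.

\begin{theorem}\label{thm:vectors}
Suppose Assumption A holds. Fix $t>0$, $E\in\mathcal B$ and a measurable $\varphi:\R\to\C$ with $\varphi(x)=O(1+|x|)$. Let $\delta=1/200$. With probability $1-O(n^{-1/10})$,
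\[
\big|nq_{ij}-\kappa(1+1_{i=j})\big|\le n^{-2\delta},\qquad
\Big|\sum_k\varphi(g_k)|\psi_i(k)|^2-\int\varphi p\,d\mu\Big|\le n^{-2\delta}
\]
for all $i,j$ with $|\lambda_i-E|,|\lambda_j-E|\le n^{-1+\delta}$.
\end{theorem}

The third theorem, universality at a fixed energy, is our main result.

\begin{theorem}\label{thm:sine}
Suppose Assumption A holds. Fix $t>0$ and $E\in\mathcal B$, and let $\lambda_i$ be the eigenvalues of $H_n(t)$. For every $r\ge1$ and every continuous compactly supported $\Phi:\R^r\to\R$,
\begin{multline*}
\lim_{n\to\infty}\E\sum_{i_1,\ldots,i_r\ \mathrm{distinct}}\Phi\big(n\rho(E)(\lambda_{i_1}-E),\ldots,n\rho(E)(\lambda_{i_r}-E)\big)\\
=\int_{\R^r}\Phi(x)\det\Big[\frac{\sin\pi(x_a-x_b)}{\pi(x_a-x_b)}\Big]_{a,b=1}^r\,dx .
\end{multline*}
\end{theorem}

\begin{remark}
Here are three settings to which the theorems apply.

(a) Let $v_0,v_1,\ldots$ be i.i.d., integrable and not constant. The sums in Assumption A have mean $O(1)$, and each $v_j$ enters at most two of their terms. The bounded differences inequality, a net in $\mathcal K$ and the Borel--Cantelli lemma show that the assumption holds almost surely.

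(b) Let $n$ be prime and let $v_j$ be the Legendre symbol of $j(j-1)(j-3)$. Take $\nu$ uniform on $\{\pm1\}$. Then $f_\zeta$ is a multiple of $v$, except at three sites. For large $n$, no reflection and no nonzero translation preserves $\{0,1,3\}$. So Weil's bound for character sums gives the assumption.

(c) The roles of the two matrices can be exchanged. Form the Hermitian circulant matrix from bounded i.i.d.\ variables $x_j$ with mean $0$ and variance $1$, such as random signs, and add $\diag(b_j(t))$. In the Fourier basis this is our model, with $v$ the eigenvalue sequence of the circulant matrix. Assumption A holds almost surely with $\nu=N(0,1)$. Indeed, by Lindeberg replacement all but at most two terms of each sum have mean $O(n^{-1/2})$. As a function of $x$, each sum has gradient $O(\sqrt n)$ and Hessian $O(1)$. Its real and imaginary parts are therefore differences of convex $O(\sqrt n)$-Lipschitz functions on a cube, and Talagrand's concentration inequality applies.
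\end{remark}

\begin{remark}
As long as the spectrum is simple, It\^o's formula gives
\[
d\lambda_i=\sum_k|\psi_i(k)|^2dg_k+\sum_{j\ne i}\frac{q_{ij}}{\lambda_i-\lambda_j}\,dt,\qquad d\langle\lambda_i,\lambda_j\rangle=q_{ij}\,dt .
\]
By Theorem \ref{thm:vectors}, the coefficients $q_{ij}$ near $E$ are those of Dyson's Brownian motion for the GUE, run at speed $\kappa$, plus a common random shift. This is the mechanism behind Theorem \ref{thm:sine}.
\end{remark}

The proofs draw on several earlier ideas. We replace the $g_k$ not yet revealed by a complex constant. This is the coherent potential of Soven \cite{So}, whose link to free convolution was found by Neu and Speicher \cite{NS}. Removing one index at a time resembles the projections between unitary groups in \cite{BNN}. Local laws have been proved along stochastic flows in \cite{vSW,YY}, and Gaussian behaviour of Wigner eigenvectors in \cite{BY}. For a fixed unitary matrix multiplied by random phases, Tanner \cite{Ta} conjectured that universality is governed by the spectral gap of the matrix of squared moduli. A gap of this kind is what we propagate. The passage from eigenvector estimates to a comparison with a small GUE perturbation follows the strategy used for band matrices in \cite{XYYY,YY}.

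In Section \ref{sec:local} we construct the revealing process and prove Theorem \ref{thm:local}. In Section \ref{sec:vectors} we follow quartic forms along this process and prove Theorem \ref{thm:vectors}. In Section \ref{sec:sine} we combine both theorems with a result of Landon, Sosoe and Yau to prove Theorem \ref{thm:sine}.

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}

We begin with some notation. Let $W$ be an independent GUE matrix with $\E|W_{ij}|^2=1/n$. For later use, we prove Theorems \ref{thm:local} and \ref{thm:vectors} for
\begin{equation}\label{eq:Hs}
H=H_n(t)+\sqrt s\,W,\qquad\text{uniformly in }0\le s\le n^{-3/4}.
\end{equation}
Constants $C,c>0$ do not depend on $n$, $s$ or $E\in I$. Inner products are linear in the second argument. We write $G_{uv}=\langle u,Gv\rangle$, and an index $k\in\mathbb Z_n$ stands for the vector $e_k$. Let $\mathcal U$ be the union of the Fourier basis and the standard basis. The norm $\|\cdot\|$ is the Euclidean or operator norm. The entrywise product of matrices satisfies Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$. We use freely that $\max_k|g_k|\le\log n$ w.o.p.

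We need two known results.

\begin{result}[\cite{BB}, {\cite[Theorem 4.1]{Be}}]\label{res:free}
There are analytic maps $\omega,\zeta:\C_+\to\C_+$ with
\[
S_{\mu\boxplus\nu}(z)=S_\mu(\omega(z))=S_\nu(\zeta(z)),\qquad \omega(z)+\zeta(z)=z-1/S_{\mu\boxplus\nu}(z).
\]
If $\mu$ has no atoms and $\nu$ is not a point mass, then $\mu\boxplus\nu$ has a real analytic density on an open set of full mass.
\end{result}

\begin{result}[Freedman's inequality, \cite{Tr}]\label{res:freedman}
Let $\Delta_1,\Delta_2,\ldots$ be a finite adapted sequence of rectangular matrices with sides at most $n$. Suppose $\|\Delta_l\|\le R$ and $\sum_l\E[\|\Delta_l\|^2\mid\text{past}]\le v$, where $R$ and $v$ are deterministic. Then w.o.p.\ all partial sums of $\Delta_l-\E[\Delta_l\mid\text{past}]$ have norm at most $(\sqrt v+R)\log^2n$.
\end{result}

\begin{lemma}\label{lem:sub}
For $E\in I$, the limits $\omega=\omega(E+\ii0)$, $\zeta=\zeta(E+\ii0)$ and $M=S_{\mu\boxplus\nu}(E+\ii0)$ exist and lie in a compact subset of $\C_+$.
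\end{lemma}

\begin{proof}
The claim for $M$ follows from the definition of $\mathcal B$. Let $z=E+\ii\eta$ with $\eta$ small. The Gaussian transform $S_\mu$ vanishes at infinity in $\C_+$, so $\omega(z)$ is bounded, and then so is $\zeta(z)$. Also $\im\omega(z)+\im\zeta(z)\ge c$.

Since $\nu$ is not a point mass, $\im(-1/S_\nu(w)-w)$ is a positive harmonic function on $\C_+$. By Harnack's inequality it is at least $c\im w$ on bounded sets. Hence $\im\omega(z)\ge c\im\zeta(z)$, and likewise with the roles exchanged. So both imaginary parts are bounded below. The cluster set of $\omega(z)$ as $\eta\to0$ is connected and lies in the discrete set $S_\mu^{-1}(M)$. Thus the limits exist.
\end{proof}

Fix $E\in I$ and put
\[
\sigma=E-\zeta=\omega+\frac1M,\qquad \gamma=-\im\sigma>0,\qquad
\xi_0(g)=\frac{g-\sigma}{1+(g-\sigma)M}=\frac1M-\frac1{M^2(g-\omega)} .
\]
The function $\xi_0$ is bounded on $\R$, and $\int\xi_0\,d\mu=0$. Let $\alpha=\int|\xi_0|^2d\mu$ and $\beta=\int\xi_0^2\,d\mu$. Since $\im M=|M|^2(\gamma+\im\omega)$, we find $\alpha=\gamma/(|M|^2\im\omega)$ and
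\begin{equation}\label{eq:alpha}
\frac{\im M}{\gamma}-|M|^2=\frac1\alpha .
\end{equation}
The variable $\xi_0(g)$ has a continuous law on a circle, so $|\beta|\le(1-c)\alpha$. By \eqref{eq:alpha} and the first sum in Assumption A with $k=0$,
\[
\frac1n\sum_j|f_\zeta(j)|^2=\frac1\alpha+O(n^{-1/2+\varepsilon}).
\]
Therefore $\theta=n^{-1}\sum_jf_\zeta(j)^2$ satisfies $|\beta\theta|\le1-c$.

\medskip
\noindent\textbf{The revealing process.}
Remove the elements of $\mathbb Z_n$ in a uniformly random order, independent of $H$. Let $O_m$ be the set that remains when $m$ elements are left. We call $m$ the \emph{level}; it decreases from $n$. Let $Q_m$ be the projection onto the span of $\{e_k:k\in O_m\}$, and define
\[
G^{(m)}(z)=\Big(H+\sum_{k\in O_m}(\sigma-g_k)e_ke_k^*-z\Big)^{-1}.
\]
Let $\mathcal F_m$ be generated by $W$, the sets $O_l$ with $l\ge m$, and the $g_k$ with $k\notin O_m$. Then $G^{(m)}$ is $\mathcal F_m$-measurable. We write $\E_m$ for expectation given $\mathcal F_m$. Under $\E_m$ the next index $w$ is uniform on $O_m$, and $g_w$ has law $\mu$ independently of $w$.

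Fix a real $E'$ with $|E'-E|\le n^{-1/2}$, and write $G=G^{(m)}(E')$. Whenever $G$ exists, the resolvent identity gives
\begin{equation}\label{eq:ward}
GQ_mG^*=G^*Q_mG=\gamma^{-1}\im G .
\end{equation}
In particular $\|Q_mGQ_m\|\le1/\gamma$. Put $d_a=G_{aa}-M$ for $a\in O_m$. The matrix at the next level is
\begin{equation}\label{eq:step}
G'=G-\xi\,Ge_we_w^*G,\qquad \xi=\frac{g_w-\sigma}{1+(g_w-\sigma)G_{ww}}=\frac{\xi_0(g_w)}{1+\xi_0(g_w)d_w}.
\end{equation}
If $d_w$ is small, then $G'$ exists, $|\xi|\le C$, and
\begin{equation}\label{eq:xi}
\E_m[\xi\mid w]=O(|d_w|),\quad \E_m[|\xi|^2\mid w]=\alpha+O(|d_w|),\quad \E_m[\xi^2\mid w]=\beta+O(|d_w|).
\end{equation}

Let $\Gamma=(G_{ab}1_{a\ne b})_{a,b\in O_m}$, so that $\|\Gamma\|\le C$. We follow four entrywise products $K$, each with two associated constants:
\[
\begin{array}{c|cccc}
K&\Gamma\circ\overline\Gamma&\Gamma\circ\Gamma^T&\Gamma\circ\Gamma^*&\Gamma\circ\Gamma\\ \hline
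\beta_K&\alpha&\beta&\alpha&\beta\\
\theta_K&1/\alpha&\theta&0&0
\end{array}
\]
Let $\J$ be the matrix with all entries $1$, and put
\[
c_m=\frac{\theta_K}{n-\beta_K\theta_K(n-m)},\qquad D_m=K-c_m\J .
\]
Thus $c_m=1/(\alpha m)$ for the first product, $c_m=O(1/n)$ for the second, and $c_m=0$ for the other two. In all cases $c_{m-1}-c_m=\beta_Kc_m^2+O(m^{-3})$.

Finally, define $M_u$ for $u\in\mathcal U$. It equals $M$ if $u=e_k$ with $k\in O_m$, it equals $(g_k-\omega)^{-1}$ if $u=e_k$ with $k\notin O_m$, and it equals $(v_j-\zeta)^{-1}$ if $u$ is the $j$-th standard vector.

\begin{definition}
Let $L$ be a fixed small positive power of $n$, and let $\Lambda=\Lambda_m=L^4m^{-1/2}$. The level $m$ is \emph{good} if $G$ exists and
\begin{enumerate}
\item[(a)] $|G_{uv}-1_{u=v}M_u|\le\Lambda_m$ for all $u,v\in\mathcal U$;
\item[(b)] $\|D_m\|\le m^{-1/8}$ for each of the four products;
\item[(c)] $\sum_{a\in O_m,\,e_a\ne u}(|G_{ua}|^4+|G_{au}|^4)\le L^3/m$ for all $u\in\mathcal U$;
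\item[(d)] the vector $d=(d_a)_{a\in O_m}$ satisfies $\|d\|\le L^2$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:good}
With overwhelming probability, all levels $m\ge L^{100}$ are good.
\end{proposition}

\begin{proof}
We stop the process at the first level that is not good, and set all later increments to zero. We show that w.o.p.\ (a)--(d) hold at every level $m\ge L^{100}$ reached by the stopped process. Only steps that start from good levels $l>m$ are used, so this proves the proposition. Note that $L\le m^{1/100}$.

\smallskip
\noindent\textbf{Step 1: The level $n$.}
Let $G_*=(V-\zeta)^{-1}=M+\diag(f_\zeta)$. As $\|W\|\le3$ w.o.p., we have, in operator norm,
\[
G^{(n)}(E')=G_*-\sqrt s\,G_*WG_*+O(n^{-1/2}).
\]
The middle term has norm $O(n^{-3/8})$, and its entries are Gaussian with variance $O(s/n)$. By the first sum in Assumption A, the left side of (a) is at most $Ln^{-1/2}$ w.o.p. Hence $\|d\|\le L$, and the left side of (c) is at most $CL^2/n$.

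Let $[f]$ denote the matrix of $\diag(f)$ in the Fourier basis. Then $[f]\circ[f']=[h]$, where $h(r)=n^{-1}\sum_jf(j)f'(r-j)$. The conjugate, transpose and adjoint of $[f]$ correspond to $\overline{f(-j)}$, $f(-j)$ and $\overline{f(j)}$. Also $[1_{\{0\}}]=\J/n$. The other two sums in Assumption A and Schur's inequality therefore give $\|D_n\|\le Cn^{-3/8}$.

\smallskip
\noindent\textbf{Step 2: Proof of (b).}
Consider a step from level $l$, and put $x_a=\Gamma_{aw}$, $y_a=\Gamma_{wa}$. These vectors have bounded norm and entries at most $\Lambda$. By \eqref{eq:step}, $\Gamma$ changes by the off-diagonal part of $-\xi xy^T$, and then row and column $w$ are deleted. Write $K=\Gamma\circ\Gamma^\#$, and let $\Delta_l$ be its change before the deletion.

One first order term of $\Delta_l$ is
\[
-\xi\,(xy^T)\circ\Gamma^\#=-\xi\diag(x)\,\Gamma^\#\diag(y).
\]
It has norm $O(\Lambda^2)$. Its conditional mean is $-l^{-1}\big(\Gamma\diag(\E_l[\xi\mid w])\Gamma\big)\circ\Gamma^\#$, which has norm $O(\Lambda/l)$. The other first order term obeys the same bounds. The second order term is the off-diagonal part of $(K_{aw}K_{wb})_{a,b}$, multiplied by $\xi^2$ or $|\xi|^2$. Rows and columns of $K$ have norm $O(\Lambda)$. So by \eqref{eq:xi},
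\[
\|\Delta_l\|\le C\Lambda_l^2,\qquad \E_l\Delta_l=\beta_KK^2/l+O(\Lambda_l/l).
\]

Now expand
\[
K^2/l=c_l^2\J+(c_l/l)(\J D_l+D_l\J)+D_l^2/l .
\]
The last term has norm at most $l^{-5/4}$. For $K=\Gamma\circ\overline\Gamma$, the row and column sums of $K$ are $1/\alpha+O(\Lambda)$, by \eqref{eq:ward} and \eqref{eq:alpha}. Those of $D_l$ are then $O(\Lambda)$, and the middle term has norm $O(\Lambda/l)$. For the other products its norm is at most $C\|D_l\|/n$.

Extend the $\Delta_l$ by zero to $n\times n$ matrices. The matrix $K$ at level $m$ is the restriction to $O_m$ of the initial matrix plus $\sum_{l>m}\Delta_l$, and restriction does not increase norms. By Result \ref{res:freedman}, the martingale part of the sum has norm at most $CL^8m^{-1/2}\log^2n$. The terms $\beta_Kc_l^2\J$ add up to $(c_m-c_n)\J+O(1/m)$ on $O_m$. Hence
\[
\|D_m\|\le Cm^{-1/4}+\frac Cn\sum_{l>m}\|D_l\| .
\]
Gronwall's inequality gives $\|D_m\|\le Cm^{-1/4}$, which implies (b).

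\smallskip
\noindent\textbf{Step 3: Proof of (c).}
We treat rows; columns are handled in the same way. At level $l$ let $r_a=G_{ua}1_{e_a\ne u}$ for $a\in O_l$. Then $|r_a|\le\Lambda$, and $\|r\|\le C$ by \eqref{eq:ward}. If $e_w\ne u$, each remaining entry becomes $r_a-\xi r_w\Gamma_{wa}$. Put $h_a=|r_a|^2\overline{r_a}$, so that $\|h\|\le C\Lambda^2$. Expanding the fourth power, we see that $\sum_a|r_a|^4$ increases by at most
\[
Z_l=-4\re\big(\xi r_w(\Gamma h)_w\big)+C|r_w|^2\sum_a|\Gamma_{wa}|^2|r_a|^2+C\Lambda^2|r_w|^4 .
\]
We have $|Z_l|\le C\Lambda^3$ and $\E_lZ_l^2\le C\Lambda^2\|\Gamma h\|^2/l+C\Lambda^8\le C\Lambda^8$. By (b) and (c) at level $l$,
\[
\sum_{w,a}|r_w|^2|\Gamma_{wa}|^2|r_a|^2\le\frac{\|r\|^4}{\alpha l}+l^{-1/8}\frac{L^3}l\le\frac Cl .
\]
Therefore $\E_lZ_l\le Cl^{-1}(\Lambda^3+l^{-1})\le Cl^{-2}$. By Result \ref{res:freedman}, every sum of consecutive $Z_l$ with $l>m$ is at most
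\[
C/m+CL^{16}m^{-3/2}\log^2n\le C/m .
\]
There is at most one step with $e_w=u$, and it multiplies $r$ by $1-\xi G_{uu}=O(1)$. So the left side of (c) is at most $CL^2/m$.

\smallskip
\noindent\textbf{Step 4: Proof of (d).}
Before the deletion of $w$, the vector $d$ changes by $-\xi$ times column $w$ of $\Gamma\circ\Gamma^T$. By (c), this increment has norm at most $C(L^3/l)^{1/2}$. By (b) and \eqref{eq:xi}, its conditional mean has norm at most $C(n^{-1}+l^{-9/8})\|d\|$. These coefficients have a bounded sum over $l$. Result \ref{res:freedman} and Gronwall's inequality give $\|d\|\le CL^{3/2}\log^3n\le L^2$.

\smallskip
\noindent\textbf{Step 5: Proof of (a).}
Consider the increments $-\xi G_{uw}G_{wv}1_{e_w\notin\{u,v\}}$. They are $O(\Lambda^2)$. By (c),
\[
\sum_{w\in O_l,\ e_w\notin\{u,v\}}|G_{uw}G_{wv}|^2\le L^3/l .
\]
So their conditional second moment is $O(L^3l^{-2})$. By \eqref{eq:xi}, (d) and the Cauchy--Schwarz inequality, their conditional mean is $O(L^{7/2}l^{-3/2})$. By Result \ref{res:freedman}, every sum of consecutive increments with $l>m$ is $O(L^{7/2}m^{-1/2})$.

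At most two steps have $e_w\in\{u,v\}$. If $u\ne v$, such a step multiplies $G_{uv}$ by a bounded factor. If $u=v=e_w$, it produces
\[
G_{ww}-\xi G_{ww}^2=(g_w-\omega)^{-1}+O(|d_w|).
\]
In both cases the error in (a) is multiplied by at most a constant. The error at level $m$ is thus $O(L^{7/2}m^{-1/2})$, which implies (a).
\end{proof}

We now pass to the resolvent $R(z)=(H-z)^{-1}$. In the next proposition $M_{e_k}=(g_k-\omega)^{-1}$ for every $k$.

\begin{proposition}\label{prop:local}
Fix $\varepsilon>0$. For each $E\in I$ and $n^{-1+\varepsilon}\le\eta\le n^{-2/3}$, w.o.p.
\[
\max_{u\in\mathcal U}|R_{uu}(E+\ii\eta)-M_u|\le(n\eta)^{-1/4}.
\]
\end{proposition}

\begin{proof}
Take $L=n^{\varepsilon/200}$ and $m=\lceil(n\eta)^{2/3}\rceil$. Apply Proposition \ref{prop:good} at all points $E'$ of an $n^{-4}$-net of $[E-n^{-1/2},E+n^{-1/2}]$. At these points $\|G^{(m)}\|\le Cn$. By a Neumann series, $h(z)=G^{(m)}_{uu}(z)-M_u$ is analytic and bounded by $2\Lambda_m$ within distance $n^{-4}$ of the segment. Since $\|G^{(m)}(z)\|\le1/\im z$, it is bounded by $2n^4$ on the half disc above the segment. Seen from $z=E+\ii\eta$, the arc of this half disc has harmonic measure $O(n^{-1/6})$. The two constants theorem gives $|h(z)|\le3\Lambda_m$ w.o.p.

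Let $B=\diag(\sigma-g_k)_{k\in O_m}$. At the point $z$,
\[
G^{(m)}-R=-RQ_m(B^{-1}+Q_mRQ_m)^{-1}Q_mR .
\]
The middle inverse, taken on the range of $Q_m$, has norm at most $C\log^2n$, because $\im B^{-1}\ge c/\log^2n$ and $\im R\ge0$.

Given $H$, the set $O_m$ is uniform. Hence $\|Q_mRu\|^2$ and $\|Q_mR^*u\|^2$ both have conditional mean $m\im R_{uu}/(n\eta)$. With conditional probability at least $1/2$, both are at most eight times this mean and $u\notin\{e_k:k\in O_m\}$. Moreover, w.o.p.\ the conditional probability that $|h(z)|\le3\Lambda_m$ exceeds $1/2$. Some $O_m$ therefore has all these properties, and
\[
|R_{uu}-M_u|\le3\Lambda_m+C(n\eta)^{-1/3}\log^2n\ \im R_{uu}.
\]
This gives first $\im R_{uu}\le C$ and then the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We may assume that $\varepsilon$ is small, and we enlarge $I$ slightly. Use Proposition \ref{prop:local} with $\eta=n^{-1+\varepsilon/2}$ on an $n^{-4}$-net of $I$. Part (ii) follows from $|\langle u,\psi_i\rangle|^2\le\eta\im R_{uu}(\lambda_i+\ii\eta)$. Averaging over the standard basis gives, w.o.p.,
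\begin{equation}\label{eq:density}
n^{-1}\im\Tr R(x+\ii\eta)=\pi\rho(x)+o(1)\quad\text{uniformly in }x\in I .
\end{equation}
In particular, each subinterval of length $\eta$ contains $O(n\eta)$ eigenvalues. The Poisson integral of $1_{I'}$ at height $\eta$ differs from $1_{I'}(\lambda)$ by at most $C\eta/(\eta+\operatorname{dist}(\lambda,\partial I'))$. Summed over the eigenvalues, this is $O(n\eta\log n)$. Integrating \eqref{eq:density} over $I'$ now gives (i).
\end{proof}

\section{Proof of Theorem \ref{thm:vectors}}\label{sec:vectors}

We use the revealing process with $E'=E$ and $L=n^{\delta/100}$, between the levels $m_1=\lceil n^{1/2}\rceil$ and $m_2=\lceil n^{8\delta}\rceil$. For $a\in O_m$ put $\phi_a^+=Ge_a$ and $\phi_a^-=G^*e_a$. We shall see that the eigenvectors near $E$ lie close to the span of the $\phi_a^+$ at level $m_2$. So we study quartic forms on this span.

By \eqref{eq:ward}, for either sign,
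\[
\Pi:=\gamma^{-1}\im G=\sum_{a\in O_m}\phi_a^\pm(\phi_a^\pm)^* .
\]
We write $\Delta$ for the change in one step. By \eqref{eq:step}, for $a\neq w$,
\begin{equation}\label{eq:updates}
\Delta\phi_a^+=-\xi\Gamma_{wa}\phi_w^+,\qquad
\Delta\phi_a^-=-\overline\xi(\Gamma^*)_{wa}\phi_w^-,\qquad
\Delta\Pi=-\gamma^{-1}\im\big(\xi\phi_w^+(\phi_w^-)^*\big).
\end{equation}

A \emph{form} is a function $T$ of four vectors that is linear and symmetric in the first two slots and conjugate linear in the last two. For $\mathbf s\in\{\pm\}^4$ and $\mathbf a\in O_m^4$, let
\[
T^{\mathbf s}(\mathbf a)=T(\phi_{a_1}^{s_1},\phi_{a_2}^{s_2},\phi_{a_3}^{s_3},\phi_{a_4}^{s_4}),\qquad
\tr T=\sum_{a,b\in O_m}T(\phi_a^+,\phi_b^+,\phi_a^+,\phi_b^+).
\]
The number $\tr T$ is a bilinear function of $(\Pi,\Pi)$.

\begin{definition}
A \emph{pattern} of order $r\in\{0,1,2\}$ consists of a sign vector $\mathbf s$ and $r$ disjoint pairs of slots. Its \emph{array} $\tau$ is the restriction of $T^{\mathbf s}$ to those $\mathbf a$ with $a_i=a_j$ for each of its pairs $\{i,j\}$. Let $X_r$ be the sum of the squared $\ell^2$ norms $\|\tau\|^2$ over all patterns of order $r$, and let $X_3=0$.
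\end{definition}

Every array satisfies $\|\tau\|^2\le X_0$. The sum over an unpaired slot in $\|\tau\|^2$ depends only on $\Pi$, and linearly so. The next lemma is the main estimate of this section.

\begin{lemma}\label{lem:onestep}
Let $m_2\le m\le m_1$ be a good level and let $T$ be an $\mathcal F_m$-measurable form. Then, for $r=0,1,2$,
\begin{equation}\label{eq:X}
m\,\E_m\Delta X_r\le X_r+CX_{r+1}+Cm^{-1/8}X_0+Cm^{-2}|\tr T|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:tr}
\E_m|\Delta\tr T|^2\le CX_0,\qquad|\E_m\Delta\tr T|\le C\Lambda X_0^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The operation $m\E_m$ sums over $w\in O_m$ and averages over $g_w$. Fix a pattern of order $r$ with array $\tau$. We update its paired slots first and its unpaired slots afterwards.

\smallskip
\noindent\textbf{Step 1: The paired slots.}
To slot $i$ attach $(\xi_i,\Gamma_i)$ as follows. For a linear slot it is $(\xi,\Gamma)$ or $(\overline\xi,\Gamma^*)$, according as the sign is $+$ or $-$. For a conjugate linear slot take the complex conjugates. By \eqref{eq:updates}, updating the paired slots turns $\tau$ into $\chi_w(\tau+\epsilon_w)$. Here $\chi_w$ is the indicator that no pair has index $w$, and
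\[
\epsilon_w(\mathbf a)=\sum_{A}\ \prod_{i\in A}\big(-\xi_i\Gamma_i(w,a_i)\big)\ T^{\mathbf s}(\mathbf a^{A}).
\]
The sum is over nonempty sets $A$ of paired slots, and $\mathbf a^A$ is $\mathbf a$ with its entries in $A$ replaced by $w$.

If $A$ contains exactly one slot of a pair, bound the corresponding factor by $\Lambda$. The index of that pair still appears in $\mathbf a^A$. If $A$ contains both slots $i,j$ of a pair, use $\sum_a|\Gamma_i(w,a)\Gamma_j(w,a)|^2\le C\Lambda^2$. What remains is a sum of $|T^{\mathbf s}|^2$ over distinct $4$-tuples. Hence
\begin{equation}\label{eq:eps}
\sum_w\sup_{g_w}\|\epsilon_w\|^2\le C\Lambda^2X_0 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: The unpaired slots.}
Replace $\Pi$ by $\Pi+\Delta\Pi$ in each unpaired slot and expand. The new squared norm is $\|\chi_w(\tau+\epsilon_w)\|^2$, plus one term for each nonempty set $U$ of unpaired slots that receive $\Delta\Pi$.

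By \eqref{eq:updates}, the term of $U$ is a sum of $2^{|U|}$ inner products. Each is between two arrays $\chi_w(\tau+\epsilon_w)$, restricted to $a_i=w$ for $i\in U$ and with suitable signs in these slots. Its coefficient is a constant times $|U|$ factors $\xi$ or $\overline\xi$. By \eqref{eq:eps} and the Cauchy--Schwarz inequality, dropping $\epsilon_w$ changes the sum over $w$ by $O(\Lambda X_0)$. After this, only the coefficient depends on $g_w$. If $|U|=1$, its mean is $O(\Lambda)$ by \eqref{eq:xi}, and the contribution is $O(\Lambda X_0)$. If $|U|\ge2$, two further indices coincide, and the contribution is at most $CX_{r+1}$.

This proves \eqref{eq:X} for $r=0$. For $r\ge1$ we have
\[
\|\tau\|^2\le\sum_w\|(1-\chi_w)\tau\|^2\le2\|\tau\|^2 .
\]
Expanding $\|\chi_w(\tau+\epsilon_w)\|^2$ and using \eqref{eq:eps} again, we get
\begin{equation}\label{eq:middle}
m\E_m\Delta\|\tau\|^2\le-\|\tau\|^2+2\re\sum_w\langle\tau,\E_m[\epsilon_w\mid w]\rangle+CX_{r+1}+C\Lambda X_0 .
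\end{equation}

\smallskip
\noindent\textbf{Step 3: The drift.}
Up to the mean of $\prod_{i\in A}\xi_i$, the contribution of a set $A$ to the sum in \eqref{eq:middle} is bounded by
\[
\sum_{w,\mathbf a}|\tau(\mathbf a)|\prod_{i\in A}|\Gamma_i(w,a_i)|\ |T^{\mathbf s}(\mathbf a^A)| .
\]
Apply the Cauchy--Schwarz inequality. From each pair that meets $A$, attach one factor $\Gamma_i$ to $\tau(\mathbf a)$. Attach the remaining factors to $T^{\mathbf s}(\mathbf a^A)$. The second sum of squares is at most $CX_0$. In the first, the sum over $w$ is $O(1)$ if $A$ meets one pair and $O(\Lambda^2)$ if it meets two. So sets that meet two pairs contribute $O(\Lambda X_0)$. By \eqref{eq:xi}, so do sets with one element.

There remains the case that $A=\{i,j\}$ is a pair. Its contribution is $\langle\tau,N^T\tau\rangle$, where the matrix
\[
N(w,a)=\E_m[\xi_i\xi_j\mid w]\,(\Gamma_i\circ\Gamma_j)(w,a)
\]
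acts on the index of that pair. Call the pair \emph{matched} if it consists of a linear and a conjugate linear slot with equal signs. For a matched pair, $\xi_i\xi_j=|\xi|^2$, and $\Gamma_i\circ\Gamma_j$ is $\Gamma\circ\overline\Gamma$ or its transpose. By (b), $N=\J/m+O(m^{-1/8})$. For any other pair, $\Gamma_i\circ\Gamma_j$ is one of the other three products, up to conjugation and transposition. Then $N=O(m^{-1/8}+m/n)=O(m^{-1/8})$.

The matrix $\J/m$ is an orthogonal projection. So if at most one pair is matched, the first two terms on the right of \eqref{eq:middle} add up to at most $\|\tau\|^2+Cm^{-1/8}X_0$. If two pairs are matched, their projections $P_1,P_2$ commute, and $P_1+P_2\le1+P_1P_2$. We then get the additional term
\[
2\|P_1P_2\tau\|^2=2m^{-2}\Big|\sum_{\mathbf a}\tau(\mathbf a)\Big|^2=2m^{-2}|\tr T|^2 .
\]
The last equality holds because both signs give the same $\Pi$ and $T$ is symmetric in its first two slots. Summing over patterns gives \eqref{eq:X}.

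\smallskip
\noindent\textbf{Step 4: The trace.}
By \eqref{eq:updates}, $\Delta\tr T$ is a sum of a bounded number of terms of two kinds. The first kind is a constant times $\xi$ or $\overline\xi$ times $\sum_bT^{\mathbf s}(w,b,w,b)$ or $\sum_bT^{\mathbf s}(b,w,b,w)$. These sums have mean square over $w$ at most $X_0$. The second kind is $O(|T^{\mathbf s}(w,w,w,w)|)$, with mean square $O(X_0/m)$. Together with \eqref{eq:xi}, this gives \eqref{eq:tr}.
\end{proof}

Let $\Omega$ be the event that all levels $m\ge m_2$ are good.

\begin{lemma}\label{lem:growth}
Let $T$ be an $\mathcal F_{m_1}$-measurable form with $\tr T=0$ at level $m_1$. Then
\[
\E_{m_1}\big[1_\Omega\,X_0(m_2)\big]\le Cm_1^{5/4}X_0(m_1).
\]
\end{lemma}

\begin{proof}
Let $Z=m^{-9/8}|\tr T|^2$. At a good level, \eqref{eq:tr} gives
\[
m\E_m\Delta Z\le\big(\tfrac98+o(1)\big)Z+CL^4m^{-1/16}(ZX_0)^{1/2}+Cm^{-1/8}X_0 .
\]
Here $L^4m^{-1/16}=o(1)$. Put $\mathcal N_m=X_0+aX_1+a^2X_2+Z$, with $a$ a large constant. By \eqref{eq:X},
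\[
m\E_m\Delta\mathcal N\le\big(\tfrac98+C/a+o(1)\big)\mathcal N_m\le\tfrac54\mathcal N_m .
\]
Iterate this, multiplying at each step by the indicator that the current level is good. Since $\mathcal N_{m_1}\le CX_0(m_1)$, the lemma follows.
\end{proof}

For the form that gives $\|\psi\|^4$, the quantity $X_0$ is at least of order $n^4/m^2$. Thus Lemma \ref{lem:growth} says that traceless forms grow more slowly than this one.

\begin{proof}[Proof of Theorem \ref{thm:vectors}]
Let $B=\sum_{k\notin O_{m_1}}\varphi(g_k)e_ke_k^*$. Consider the forms
\begin{align*}
T_*(x_1,x_2,x_3,x_4)&=n\sum_kx_1(k)x_2(k)\overline{x_3(k)}\,\overline{x_4(k)},\\
T_B(x_1,x_2,x_3,x_4)&=\tfrac12\big(\langle x_3,Bx_1\rangle\langle x_4,x_2\rangle+\langle x_3,Bx_2\rangle\langle x_4,x_1\rangle\big).
\end{align*}
Let $T_1$ be $T_B$ with $B$ replaced by the identity.

We first evaluate these at level $m_1$, where $\Lambda\le L^4n^{-1/4}$. By (a), w.o.p.\ the diagonal entries of $\Pi$ are bounded, the off-diagonal entries are $O(\Lambda)$, and
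\[
\Pi_{kk}=\gamma^{-1}\pi\rho(E)\,p(g_k)+O(\Lambda)\qquad(k\notin O_{m_1}).
\]
In particular $\Tr\Pi^2\le CL^8n^{3/2}$. We have
\[
X_0[T_*]=16n^2\sum_{k,l}|\Pi_{kl}|^4\le CL^{16}n^3,\qquad X_0[T_B]\le16\|B\|^2(\Tr\Pi^2)^2,
\]
and
\[
\tr T_*=n\sum_k\Pi_{kk}^2,\qquad\tr T_B=\tfrac12\big(\Tr B\Pi\,\Tr\Pi+\Tr B\Pi^2\big).
\]
The functions $p$, $p^2$ and $\varphi p$ are bounded. So by Hoeffding's inequality, w.o.p.,
\[
y_*:=\frac{\tr T_*}{\tr T_1}=2\kappa+O(L^5n^{-1/4}),\qquad y_B:=\frac{\tr T_B}{\tr T_1}=\int\varphi p\,d\mu+O(L^5n^{-1/4}).
\]
The forms $T_*-y_*T_1$ and $T_B-y_BT_1$ are traceless at level $m_1$, and w.o.p.\ they satisfy $X_0(m_1)\le L^{17}n^3$. By Lemma \ref{lem:growth} and Markov's inequality, with probability $1-O(n^{-1/10})$ both satisfy
\begin{equation}\label{eq:small}
X_0(m_2)\le n^{15/4}.
\end{equation}

Now let $\ell=n^{-1+\delta}$, and let $\psi$ be any unit vector in the spectral subspace of $H$ for $[E-\ell,E+\ell]$. By Proposition \ref{prop:local},
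\[
|\psi(k)|^2\le2\ell\im R_{kk}(E+\ii\ell)\le C\ell .
\]
The definition of $G=G^{(m_2)}(E)$ gives
\[
\psi=\phi+G(H-E)\psi,\qquad \phi=\sum_{a\in O_{m_2}}z_a\phi_a^+,\qquad z_a=(\sigma-g_a)\psi(a).
\]
By (a), the rows of $G$ have norm $O(\sqrt n\Lambda_{m_2})$. Hence
\[
\max_k|\psi(k)-\phi(k)|\le CL^4n^{-1/2-3\delta}.
\]
So for each of our three forms, the values at $(\psi,\psi,\psi,\psi)$ and at $(\phi,\phi,\phi,\phi)$ differ by $O(L^5n^{-5\delta/2})=o(n^{-2\delta})$. Also $\|z\|^2\le Cn^{-1+9\delta}\log^2n$. By \eqref{eq:small}, either traceless form $T$ satisfies
\[
|T(\phi,\phi,\phi,\phi)|\le X_0^{1/2}\|z\|^4\le Cn^{-1/8+18\delta}\log^4n=o(n^{-2\delta}).
\]
The indices in $O_{m_1}$, omitted from $B$, contribute $O(m_1\ell\log n)=o(n^{-2\delta})$. Therefore, uniformly in $\psi$,
\[
n\sum_k|\psi(k)|^4=2\kappa+o(n^{-2\delta}),\qquad\sum_k\varphi(g_k)|\psi(k)|^2=\int\varphi p\,d\mu+o(n^{-2\delta}).
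\]
This gives the second claim and the case $i=j$ of the first. For $i\ne j$, take $\psi=(\psi_i+e^{\ii\vartheta}\psi_j)/\sqrt2$ and average over $\vartheta$. We get $n(q_{ii}+q_{jj}+4q_{ij})/4=2\kappa+o(n^{-2\delta})$, and so $nq_{ij}=\kappa+o(n^{-2\delta})$.
\end{proof}

\section{Proof of Theorem \ref{thm:sine}}\label{sec:sine}

Write $H_s$ for the matrix \eqref{eq:Hs}. We use the following special case of the fixed energy universality of Dyson's Brownian motion, in its complex Hermitian version.

\begin{result}[Landon, Sosoe and Yau \cite{LSY}]\label{res:LSY}
Fix $E\in\R$ and a small $\varepsilon>0$. Let $A_n$ be deterministic Hermitian matrices with $\|A_n\|\le n^C$ and
\[
c\le n^{-1}\im\Tr(A_n-x-\ii\eta)^{-1}\le C\qquad\text{for }|x-E|\le c,\quad n^{-1+\varepsilon}\le\eta\le10 .
\]
Let $s=n^{-1+2\varepsilon}$. Let $\rho_n$ be the density of the free convolution of the spectral distribution of $A_n$ with the semicircle law of variance $s$. Then the limit in Theorem \ref{thm:sine} holds for $A_n+\sqrt sW$, with $\rho_n(E)$ in place of $\rho(E)$.
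\end{result}

We put $s_0=n^{-1+\delta/10}$. Theorem \ref{thm:sine} will follow from two propositions.

\begin{proposition}\label{prop:gue}
The conclusion of Theorem \ref{thm:sine} holds for $H_{s_0}$.
\end{proposition}

\begin{proposition}\label{prop:compare}
Fix $r\ge1$ and a real $f_0\in C_c^\infty(\R)$. Let $f(x)=f_0(n(x-E))$ and $F(H)=(\Tr f(H))^r$. Then $\E F(H_{s_0})-\E F(H_0)\to0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:gue}]
Let $S(z)=n^{-1}\Tr(H_0-z)^{-1}$ and $\eta_0=n^{-1+\delta/20}$. By \eqref{eq:density}, w.o.p.\ $\im S(x+\ii\eta_0)=\pi\rho(x)+o(1)$ uniformly in a neighbourhood of $E$. At larger heights $\im S$ is the Poisson integral of this function, whose total integral is $\pi$. So $H_0$ satisfies the hypotheses of Result \ref{res:LSY} with $\varepsilon=\delta/20$. For the same reason, $\im S(z)=\pi\rho(E)+o(1)$ whenever $z\to E$ with $\im z\ge\eta_0$.

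By \cite{Bi}, $\pi\rho_n(E)=\im S(z)$ for a point $z$ of the closed upper half plane with
\[
z=E+s_0S(z),\qquad \frac{s_0}n\sum_i|\lambda_i-z|^{-2}\le1 .
\]
These relations imply $|z-E|\le\sqrt{s_0}$. If $\im z<\eta_0$, the left side of the inequality would be at least $cs_0/\eta_0>1$. Hence $\im z\ge\eta_0$ and $\rho_n(E)=\rho(E)+o(1)$.

Now apply Result \ref{res:LSY} conditionally on $H_0$. It holds for every admissible deterministic sequence, so the convergence is uniform on our event. The complementary event is negligible, because the sum in Theorem \ref{thm:sine} is always $O(n^r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Fix $s\le s_0$ and work with $H_s$. We write $O_*(a)$ for a quantity that is $O(n^\varepsilon a)$ for every $\varepsilon>0$; for random quantities the bound is meant w.o.p. Let $F'$ and $F''$ be the first two derivatives of $y^r$ at $y=\Tr f(H_s)$. Put $f_i'=f'(\lambda_i)$ and
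\[
h_{ij}=\frac{f_i'-f_j'}{\lambda_i-\lambda_j},
\]
with $h_{ij}=f''(\lambda_i)$ when the eigenvalues coincide. Let $\partial_k=\partial/\partial g_k$ and $\partial=\sum_k\partial_k$. Thus $\partial$ is the derivative in the direction of the identity matrix. Second order perturbation theory gives
\begin{equation}\label{eq:gen}
\frac d{ds}\E F(H_s)=\frac12\E\mathcal A,\qquad\mathcal A=\frac1n\Big(F''\sum_i(f_i')^2+F'\sum_{i,j}h_{ij}\Big),
\end{equation}
and
\[
\partial_kF=F'\sum_if_i'|\psi_i(k)|^2,\qquad\sum_k\partial_k^2F=\sum_{i,j}(F''f_i'f_j'+F'h_{ij})\,q_{ij}.
\]

\smallskip
\noindent\textbf{Step 1: Crude bounds and integration by parts.}
By Theorem \ref{thm:local}, the support of $f$ contains $O_*(1)$ eigenvalues, and $q_{ij}=O_*(1/n)$ whenever $\lambda_i$ is one of them. Moreover $\sum_{i,j}|h_{ij}|=O_*(n^2)$, by part (i) of that theorem on dyadic intervals around $E$. So $F,F',F''$ are $O_*(1)$, and
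\begin{equation}\label{eq:crude}
\mathcal A,\quad\sum_k\partial_k^2F,\quad\sum_kg_k\partial_kF,\quad\partial F,\quad n^{-1}\partial^2F\qquad\text{are all }O_*(n).
\end{equation}
These variables have polynomially bounded second moments, so the exceptional events do not affect expectations.

Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
t\,\E\sum_k\partial_k^2F=\E\sum_kg_k\partial_kF .
\end{equation}
It also gives $t\E\partial F=\E[F\sum_kg_k]$ and $t\E\partial^2F=\E[\partial F\sum_kg_k]$. Hence
\begin{equation}\label{eq:shift}
\E\,\partial F=O_*(\sqrt n),\qquad n^{-1}\E\,\partial^2F=O_*(\sqrt n).
\end{equation}

\smallskip
\noindent\textbf{Step 2: The two sides of \eqref{eq:ibp}.}
We work on the event of Theorem \ref{thm:vectors} for $H_s$, with the two functions $\varphi(x)=x$ and $\varphi(x)=(x-\omega)^{-1}$. With $a_1=\int xp\,d\mu$, we have
\begin{equation}\label{eq:first}
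\sum_kg_k\partial_kF=a_1\partial F+O_*(n^{1-2\delta}).
\end{equation}
Write $q_{ij}=\kappa(1+1_{i=j})/n+\epsilon_{ij}$. Then, exactly,
\begin{equation}\label{eq:split}
\sum_k\partial_k^2F=\kappa\mathcal A+\frac\kappa n\partial^2F+\sum_{i,j}(F''f_i'f_j'+F'h_{ij})\,\epsilon_{ij}.
\end{equation}
Let $\ell=n^{-1+\delta}$ and $\mathcal J=\{j:|\lambda_j-E|\le\ell\}$. Then $|\mathcal J|\le Cn^\delta$, and $|\epsilon_{ij}|\le n^{-1-2\delta}$ for $i,j\in\mathcal J$. So the terms of the last sum with $i,j\in\mathcal J$ add up to $O_*(n^{1-\delta})$. The remaining terms add up to
\[
-2F'\sum_if_i'\sum_{j\notin\mathcal J}\frac{\epsilon_{ij}}{\lambda_j-\lambda_i}.
\]

Fix $i$ with $f_i'\ne0$, and let $z=E+\ii\eta$ with $\eta=n^{-1+\delta/2}$. Replacing $\lambda_i$ by $z$ in the inner sum costs at most
\[
C\eta\sum_j\frac{q_{ij}+1/n}{|\lambda_j-E-\ii\ell|^2}\le\frac{C\eta}\ell\max_k\im R_{kk}(E+\ii\ell)\le Cn^{-\delta/2}.
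\]
Adding the terms with $j\in\mathcal J$ then costs at most $Cn^{-1-\delta}/\eta\le Cn^{-\delta}$. By Proposition \ref{prop:local} and Theorem \ref{thm:vectors}, the completed sum is
\[
\sum_j\frac{\epsilon_{ij}}{\lambda_j-z}=\sum_k|\psi_i(k)|^2R_{kk}(z)-\frac\kappa n\Tr R(z)+O\Big(\frac1{n\eta}\Big)=a_2+O(n^{-\delta/8}).
\]
Here $a_2=\int(x-\omega)^{-1}p(x)\,\mu(dx)-\kappa M$ is deterministic and does not depend on $i$. Hence \eqref{eq:split} becomes
\begin{equation}\label{eq:second}
\sum_k\partial_k^2F=\kappa\mathcal A+\frac\kappa n\partial^2F-2a_2\,\partial F+O_*(n^{1-\delta/8}).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Conclusion.}
The event used in Step 2 fails with probability $O(n^{-1/10})$. By \eqref{eq:crude}, its complement contributes $O_*(n^{9/10})$ to the expectations. Insert \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:ibp}, and use \eqref{eq:shift}. We obtain
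\[
t\kappa\,\E\mathcal A=O_*(n^{1-\delta/8})\qquad\text{uniformly in }s\le s_0 .
\]
By \eqref{eq:gen}, $\E F(H_{s_0})-\E F(H_0)=O_*(n^{\delta/10-\delta/8})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sine}]
Let $\Phi$ be a product of smooth compactly supported functions of one variable. By inclusion and exclusion, the sum over distinct indices is a polynomial in linear statistics on the scale $1/n$. By polarization, it is a linear combination of functions $F$ as in Proposition \ref{prop:compare}. Propositions \ref{prop:gue} and \ref{prop:compare} therefore give the theorem for such $\Phi$. These test functions determine vague convergence of positive measures on $\R^r$, so the theorem follows.
\end{proof}

\begin{remark}
Some condition on $V$ is necessary, since $V=0$ gives Poisson statistics. The reflected sums in Assumption A select the unitary symmetry class. If $v_j=v_{-j}$, then $H_n(t)$ is real in the Fourier basis and $\Gamma\circ\Gamma^*=\Gamma\circ\overline\Gamma$, so GOE statistics are expected instead. We have not treated that case, nor the spectral edges, times $t$ tending to zero, or the convergence of the local eigenvalue process jointly in time.
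\end{remark}

\end{document}
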